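# Exact Boundary Corrections in First-Exit Predictions for Momentum SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion with the right drift and covariance predicts the exits of momentum SGD to first order only after its boundary is moved outward. We compute the displacement. For second-order dynamics driven by a persistent two-sample pool, also known as the inertial run-and-tumble particle, we find the Wiener–Hopf factor in closed form at every friction and switching rate. It gives the boundary length and the escape prefactor against a mean gradient. For discrete heavy ball with Laplace gradient noise, we obtain the exact length at every momentum $\beta$. We then prove a first-order expansion of the mean exit time and the exit distribution near a critical point of a smooth finite pool, in any dimension, in the overdamped limit with $\beta\to1$. Under iid sampling with step $h$, the displacement is $|\zeta(1/2)|\,h/\sqrt{2(1-\beta)^3}$ times the standard deviation of the gradient normal to the boundary. A telegraph model calibrated to the momentum autocorrelation is asymptotically too small by the factor $|\zeta(1/2)|\approx1.46$.

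## 1 Introduction

A telegraph process with speed $c$ and flip rate $\lambda$ leaves $(-R,R)$ in mean time $R^2/(2D)+R/c$, where $D=c^2/(2\lambda)$. For large $R$, the second term amounts to moving the boundary of the matched diffusion outward by $c/(2\lambda)$. Li (2026) shows that momentum SGD inherits this term when minibatches persist much longer than the momentum memory. In that analysis, momentum enters through a bracket: the interval is shrunk and enlarged by the largest distance the iterate can coast.

The bracket leaves the effect of momentum undetermined. It is as wide as the correction itself once the two memories are comparable, and it does not cover iid sampling. For iid sampling, Li measures an excess over the diffusion prediction and finds that a telegraph fitted to the momentum filter misses it by 36% at $\beta=0.9$. We ask how far momentum actually moves the boundary. Three results answer the question:

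- **Persistent sampling.** The second-order switching process of a two-sample pool is exactly solvable, for any ratio of the two memories (Section 3).
- **Discrete updates.** With Laplace noise, heavy ball itself has a closed-form boundary length at every $\beta$ (Section 4).
- **General pools.** In any dimension, high-momentum SGD has a universal first-order boundary correction. It accounts for most of the measured discrepancy (Section 5).

The constant $|\zeta(1/2)|$ is known for the Langevin equation (Marshall and Watson, 1985). To our knowledge, the two exact solutions and the finite-pool expansion are new.

## 2 Setting

Let $x_n$ be the displacement from a center and $g_B$ the gradient of minibatch $B$. Heavy ball is
$$u_n=\beta u_{n-1}-g_{B_n}(x_{n-1}),\qquad x_n=x_{n-1}+hu_n .$$
The first batch is uniform on a finite set. Each later update draws a fresh uniform batch with probability $p$ and otherwise reuses the current one, so $p=1$ is iid sampling. Write $\delta=1-\beta$, $q=1-p$ and $\eta=h/\delta$.

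Two scalar models with constant component gradients describe the motion near a boundary.

- *Switching model:* $\dot x=v$ and $\dot v=-v+s\,c_s$, with $c_\pm>0$ and $v\in[-c_-,c_+]$. The active sample $s\in\{+,-\}$ is left at rate $a_s>0$. This is the second-order process of Li (2026, Appendix C.4), with time measured in units of inverse friction. It is *symmetric* if $c_\pm=c$ and $a_\pm=a$.
- *Laplace model:* $u_n=\beta u_{n-1}+\xi_n$ and $x_n=x_{n-1}+\delta u_n$, where the $\xi_n$ are iid with density $e^{-|\xi|}/2$. This is heavy ball with $\eta=1$. Other step sizes rescale all lengths by $\eta$.

A *leg* is a maximal stretch on which the velocity keeps its sign, and a *peak* is the end of an upward leg. In both models the leg heights are independent, so successive peaks form a random walk (Appendix A.2). Let $Z$ be its first ascending ladder height.

The symmetric switching model has the martingale $m=x+v+cs/(2a)$ and diffusivity $D=c^2/(2a)$. The Laplace model has $m=x+\beta u$ and $D=1$. With $\tau_K$ the first time that $x\ge K$, define the *boundary length*
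$$\ell=\lim_{K\to\infty}\big(\mathbb E\,m_{\tau_K}-K\big).$$
Lemma 6 shows that the limit exists. It also shows that the exit time $\tau$ from $(-R,R)$, started at rest at $0$ with a uniform first sample, satisfies
$$\mathbb E\tau=\frac{R^2+2\ell R+o(R)}{2D}\qquad(R\to\infty).\tag{1}$$

## 3 Persistent sampling is exactly solvable for two samples

For a transform variable $\kappa$, put
$$P=a_+-c_+\kappa,\qquad Q=a_-+c_-\kappa,\qquad \theta=\frac{c_+}{c_++c_-},\qquad b_n=\frac{n+a_+}{c_+}.$$
Let $\kappa_n\ge0$ be the larger root of $(n+P)(n+Q)=a_+a_-$. Define the Gauss hypergeometric series
$$G(y)=\sum_{n\ge0}g_ny^n,\qquad g_n=\prod_{i=0}^{n-1}\frac{(i+P)(i+Q)-a_+a_-}{(i+1)(i+P)} .$$

**Theorem 1 (Ladder heights with inertia).** *In the switching model, for $\operatorname{Re}\kappa\le0$,*
$$1-\mathbb E[e^{\kappa Z};Z<\infty]=\frac{1}{(1-\theta)^{Q}\,G(\theta)}\prod_{n\ge0}\frac{\kappa_n-\kappa}{b_n-\kappa}.\tag{2}$$

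*Proof idea.* The transforms of an upward and a downward leg come from two solutions of one hypergeometric system. Their Wronskian is an infinite product of rational functions of $\kappa$, which splits by inspection. A probabilistic representation shows that each remaining factor has no zeros in its half-plane. Appendix B gives the details.

**Corollary 2 (Boundary length and escape prefactor).**

*(a) In the symmetric case,*
$$\frac{\ell}{c}=\frac1{2a}+\log2-\sum_{n\ge1}\left(\frac1{\sqrt{n(n+2a)}}-\frac1{n+a}\right).\tag{3}$$

*(b) Suppose the mean velocity is negative, so that $\kappa_0=a_+/c_+-a_-/c_->0$. From $x=v=0$ and $s=-$, as $K\to\infty$,*
$$\mathbb P\Big(\sup_t x_t>K\Big)\sim\Big(1-\frac{\kappa_0}{b_0}\Big)\,(1-\theta)^{c_-\kappa_0}\left[\prod_{n\ge1}\frac{1-\kappa_0/b_n}{1-\kappa_0/\kappa_n}\right]e^{-\kappa_0K}.$$

Without inertia, the probability in (b) is $(1-\kappa_0/b_0)e^{-\kappa_0K}$. Momentum preserves the exponent and contributes the two middle factors.

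**The crossover.** Restore a friction $\mu$ and a flip rate $\lambda$, and set $\nu=2\lambda/\mu$. Then (3) reads $\ell=\Lambda(\nu)\sqrt{D/\mu}$, where
$$\Lambda(\nu)=\frac1{\sqrt\nu}+\sqrt\nu\left[\log2-\sum_{n\ge1}\left(\frac1{\sqrt{n(n+\nu)}}-\frac1{n+\nu/2}\right)\right].\tag{4}$$
The first term is the telegraph length. For slow switching, momentum adds the fraction $\log2$ of the coasting distance $c/\mu$. For fast switching, Appendix B.3 shows that
$$\Lambda(\infty):=\lim_{\nu\to\infty}\Lambda(\nu)=|\zeta(1/2)|=1.4603\ldots$$
In these units, Li's second-order bracket is $\nu^{-1/2}\pm\nu^{1/2}$.

| $\nu$ | 0.2 | 0.5 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
| Telegraph length | 2.24 | 1.41 | 1.00 | 0.71 | 0.50 | 0 |
| Exact length $\Lambda(\nu)$ | 2.54 | 1.89 | 1.64 | 1.52 | 1.48 | 1.46 |
| Upper end of the bracket | 2.68 | 2.12 | 2.00 | 2.12 | 2.50 | $\infty$ |

## 4 An exact discrete length at every momentum

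The next result takes no continuum limit. Write $(t;\beta)_j=\prod_{i=0}^{j-1}(1-t\beta^i)$ and $\gamma=(1+\kappa)/(1-\kappa)$.

**Theorem 3 (Heavy ball with Laplace noise).** *Let $0<\beta<1$. In the Laplace model, for $\operatorname{Re}\kappa\le0$,*
$$1-\mathbb Ee^{\kappa Z}=\left[\sum_{j\ge0}\frac{(-1)^j\beta^{j(j-1)}}{(1-\kappa)^{2j}(\beta;\beta)_j(-\gamma;\beta)_j}\right]^{-1}\prod_{n\ge0}\frac{\sqrt{1-\beta^n}-\kappa}{1-\kappa}.\tag{5}$$
*The boundary length is*
$$\ell_\beta=1+\sum_{n\ge1}\left(1+\frac{2\beta^n}{1+\beta^n}-\frac1{\sqrt{1-\beta^n}}\right),\tag{6}$$
*and $\sqrt{1-\beta}\,\ell_\beta\to|\zeta(1/2)|$ as $\beta\to1$.*

*Proof idea.* Discount each update of a leg by a factor $z$. Differentiating the backward equation in the velocity gives the same equation with discount $\beta z$. This yields a Riccati recursion, and iterating it produces the factorization (Appendix C).

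At $\beta=0$, (6) gives the mean overshoot $1$ of a Laplace walk. It then grows as $1+\tfrac32\beta+O(\beta^2)$, and $\ell_{1/2}\approx1.83$.

## 5 Finite pools in any dimension

We now return to the discrete algorithm with position-dependent gradients. Assume that every $g_B$ is $C^2$ near $0\in\mathbb R^d$ and that, for a uniform batch,
$$\mathbb Eg_B(0)=0,\qquad \Sigma=\mathbb E\,g_B(0)g_B(0)^\top\succ0 .$$
The mean Hessian $\bar H=\mathbb E\nabla g_B(0)$ may have any signature. Fix a bounded $C^\infty$ domain $\mathcal D$ with outer normal $\mathbf n$, and a point $y_0\in\mathcal D$. Put
$$r=\sqrt{\frac{\eta(2-p)}{2p}},\qquad \varepsilon=\frac{\sqrt h}{1-\beta},\qquad \mathcal G=\operatorname{tr}(\Sigma\nabla^2)-\bar Hy\cdot\nabla .$$
Here $r$ is the scale at which noise and curvature balance, and $\mathcal G$ generates the matched diffusion. Start from $x_0=ry_0$ and $u_0=0$, and let $\tau=\inf\{n\ge1:x_n\notin r\mathcal D\}$.

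**Theorem 4 (First-order boundary correction).** *Let $\beta\to1$, $\varepsilon\to0$ and $p/(1-\beta)\to\nu\in(0,\infty]$. If $\nu<\infty$, assume also that $d=1$ and that there are two batches, with $g_\pm(x)=\bar Hx\mp\sqrt\Sigma$. For $k\in\{0,1\}$ and $f\in C_c^\infty(\mathbb R^d)$, let $U$ and $U_1$ solve*
$$\mathcal GU=-k,\quad \mathcal GU_1=0\quad\text{in }\mathcal D,\qquad U=f,\quad U_1=-\frac{\mathbf n^\top\Sigma\nabla U}{\sqrt{\mathbf n^\top\Sigma\mathbf n}}\quad\text{on }\partial\mathcal D .$$
*Then*
$$\mathbb E\big[k\eta\tau+f(x_\tau/r)\big]=U(y_0)+\varepsilon\Lambda(\nu)U_1(y_0)+o(\varepsilon).\tag{7}$$

*Proof idea.* Adding multiples of the velocity and the active gradient to the iterate removes both memories. The corrected iterate follows the diffusion with interior error $o(\varepsilon)$, so the first-order term comes from its mean offset at exit. A supermartingale bounds that offset. The final approach to the boundary converges to a flat scalar problem, whose constant is given by Corollary 2 (Appendix D).

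**The shifted boundary.** The choice $k=0$ gives the exit distribution, and $k=1$, $f=0$ gives the mean exit time. In the latter case, $\varepsilon\Lambda U_1$ is the first variation of $U$ when the boundary moves outward, in parameter units, by
$$\Lambda(\nu)\,\frac{h}{(1-\beta)^{3/2}}\sqrt{\frac{2-p}{2p}\;\mathbf n^\top\Sigma\mathbf n}.$$
Every fixed $p$, including iid sampling, has $\nu=\infty$. In that regime, gradient skewness and differences between batch Hessians do not enter at first order.

**The iid diagnostic.** For $g_\pm=\mp1$ on $(-1,1)$, (7) predicts that $h\mathbb E\tau$ exceeds its diffusion value by $|\zeta(1/2)|\sqrt{2(1-\beta)}$. The momentum-calibrated telegraph gives asymptotically $\sqrt{2(1-\beta)}$. Its shortfall therefore tends to about 32%.

At $\beta=0.9$, Li (2026, Appendix C.5) measures an excess of 0.66–0.69. The telegraph gives 0.44 and our formula gives 0.65. At $\beta=0.5$ the high-momentum limit is inaccurate: it gives 1.46 against a measured 1.03–1.07.

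## 6 Related work

**Exit comparisons for momentum SGD.** Li (2026) supplies the switching limits, the brackets and the diagnostic behind our question. Our corrected iterate adds a sampler term to the averaged iterate of Sebbouh et al. (2021). The interior estimate uses the perturbed test function method (Kushner, 1984).

**Kinetic boundary layers.** In transport theory, $\ell$ is called the Milne extrapolation length. Marshall and Watson (1985) found its value for an Ornstein–Uhlenbeck velocity, and Hagan et al. (1989) developed the associated exit expansions by matched asymptotics. Run-and-tumble lengths are known without inertia (Malakar et al., 2018; Grange and Yuan, 2025). With inertia, Dutta et al. (2024) describe survival exponents in regimes where the two time scales separate. Theorem 1 requires no such separation, and (4) has both classical lengths as limits.

**Corrected diffusion approximations.** Siegmund (1979) expressed random-walk boundary corrections through ladder heights, and Fuh (1997) treated Markov random walks. Gobet and Menozzi (2010) proved a multidimensional boundary shift for Euler schemes with Gaussian increments and no momentum. Appendix D follows their division into an interior error and a limiting overshoot. Here the overshoot is carried by the velocity, and the noise is discrete and dependent.

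**Excursion methods.** Cutting an integrated process at the zeros of its velocity goes back to McKean (1963). Vysotsky (2010) used exponential tails to obtain the same regeneration in discrete time. Larralde (2004) solved first passage for an AR(1) process with Laplace innovations, whereas Theorem 3 concerns its partial sums.

## 7 Conclusion

Momentum moves an absorbing boundary by a computable length. That length is explicit at every persistence for two samples in continuous time, and at every $\beta$ for Laplace noise. At high momentum and fixed refresh probability, it depends on a finite pool only through the gradient covariance.

**Limitations.** For finite $\nu$, Theorem 4 covers only symmetric two-sample pools. We give no formula for a finite pool at fixed $\beta$, no rate for the $o(\varepsilon)$ term, and no result for reshuffling. The condition $\varepsilon\to0$ is an overdamped regime and excludes the network experiments of Li (2026). We ran no simulations; the measurements quoted are Li's.

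---

**Guide to the appendices.** Appendix A reduces boundary lengths to ladder heights. Appendices B and C solve the two scalar models. Appendix D proves Theorem 4.

## A From legs to exit times

### A.1 Classical inputs

Consider a random walk with an atomless step $Y$. Put $\Phi_+(\kappa)=1-\mathbb E[e^{\kappa Z};Z<\infty]$, and define $\Phi_-$ in the same way from the descending ladder height. We use four facts.

- **(F1)** For imaginary $\kappa$, $1-\mathbb Ee^{\kappa Y}=\Phi_+(\kappa)\Phi_-(\kappa)$ (Feller, 1971, XVIII.3).
- **(F2)** Suppose $\Phi_+(\kappa_0)=0$ for some $\kappa_0>0$, with finite derivative there. Then the maximum of the walk exceeds $K$ with probability asymptotic to $\Phi_+(0)e^{-\kappa_0K}/(\kappa_0|\Phi_+'(\kappa_0)|)$ (Feller, 1971, XII.5).
- **(F3)** If $\mathbb EZ^3<\infty$, the overshoot of level $K$ has a bounded second moment, and its mean tends to $\rho=\mathbb EZ^2/(2\mathbb EZ)$ (Feller, 1971, XI; Lorden, 1970).
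- **(F4)** The Laplace transform of a positive measure is singular at its real abscissa of convergence (Widder, 1941, II.5).

### A.2 Regeneration

In the switching model, every peak occurs in the state $(v,s)=(0,-)$ and every trough in $(0,+)$. The legs are therefore independent. Holding the opposing sample for a fixed time ends a leg, so durations and heights have exponential tails.

Delay the first switch while keeping all later switch times fixed. This moves the subsequent velocity strictly in one direction, so the height of a leg is strictly monotone in its first switch time. Heights are thus atomless. The only exception is an initial, incomplete leg with no switch, whose height is at most $\max c_\pm$.

In the Laplace model, the speed $|u|$ at the first update of a leg is standard exponential and independent of the past, by memorylessness. The legs are again independent, and their heights have densities. For $u\ge0$ and $u'=\beta u+\xi$,
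$$\mathbb E[2+u';u'>0]=2+\beta u-\tfrac12e^{-\beta u}\le\varrho(2+u)$$
for some $\varrho<1$. Hence durations have geometric tails and heights have all moments.

### A.3 Three lemmas

**Lemma 5 (Identifying the factor).** *Suppose $1-\mathbb Ee^{\kappa Y}=\Psi_+\Psi_-$ on $i\mathbb R\setminus\{0\}$. Let $\Psi_+$ be analytic on the open left half-plane and $\Psi_-$ on the right. Assume that each is continuous and zero-free, with bounded argument, on its closed half-plane minus $0$. If $\Psi_+(\kappa)\to1$ as $\kappa\to-\infty$, then $\Psi_+=\Phi_+$.*

*Proof.* The functions $\Phi_\pm$ have positive real part on the same sets. By (F1) and Morera's theorem, $\Phi_+/\Psi_+$ and $\Psi_-/\Phi_-$ join into a zero-free analytic function on $\mathbb C\setminus\{0\}$. Write it as $\kappa^Ne^{g(\kappa)}$, with $N$ an integer and $g$ analytic. Then $\operatorname{Im}g$ is bounded and harmonic on the punctured plane, so $g$ is constant. The limit at $-\infty$ forces $N=0$ and $e^g=1$. ∎

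**Lemma 6 (Boundary length).** *In the symmetric switching model put $\alpha=c/(2a)$, and in the Laplace model put $\alpha=1$. Suppose $\Phi_+$ extends analytically to $0$. Then*
$$\ell=\rho-\alpha,\qquad \rho=\frac{d}{d\kappa}\log\frac{\Phi_+(\kappa)}{-\kappa}\Big|_{\kappa=0}.$$
*The limit defining $\ell$ is uniform over initial states with $x\le0$ and velocity bounded above, and (1) holds.*

*Proof.* The peak walk is symmetric, so $Z$ is finite. By (F4) it has an exponential moment, and expanding $\Phi_+$ gives the formula for $\rho$.

Let $\tau^*$ be the first time from $\tau_K$ on at which the velocity is nonpositive. Let $x^*$ be the first peak at or above $K$. In the switching model $m_{\tau^*}=x^*-\alpha$. In the Laplace model, $m_n=x_{n-1}+u_n$, so $m_{\tau^*}$ is $x^*$ minus a standard exponential. The rest of the leg has finite conditional mean duration, so $m_{\tau_K}=\mathbb E[m_{\tau^*}\mid\mathcal F_{\tau_K}]$.

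The positive part of the first peak has uniformly bounded moments. Applying (F3) from that peak gives $\mathbb Em_{\tau_K}-K\to\rho-\alpha$ uniformly. By Jensen's inequality, $\mathbb E(m_{\tau_K}-K)^2$ is bounded.

For the interval, $\mathbb E\tau<\infty$: a long holding time, or one large innovation, forces exit from every state. Put $\Omega=\operatorname{sgn}(x_\tau)m_\tau-R$. Then
$$\mathbb E[m_{\tau_R}-R]=\mathbb E[\Omega;x_\tau>0]+\mathbb E[m_{\tau_R}-R;x_\tau<0].$$
The left side tends to $\ell$. The last term tends to $\ell/2$, by symmetry and the strong Markov property. Hence $\mathbb E\Omega\to\ell$, and $\mathbb E\Omega^2\le2\mathbb E(m_{\tau_R}-R)^2$ is bounded. Wald's identity $2D\,\mathbb E\tau=\mathbb E(R+\Omega)^2-\mathbb Em_0^2$ gives (1). ∎

**Lemma 7.** *Let $f_i$ be positive, decreasing and integrable on $(0,\infty)$, with $f_i(t)\le t^{-1/2}$ and $f_i(t)\to t^{-1/2}$. Then $\int_0^\infty f_i-\sum_{n\ge1}f_i(n)\to|\zeta(1/2)|$.*

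*Proof.* The difference is $\sum_n\int_{n-1}^n(f_i(t)-f_i(n))\,dt$. Its terms are nonnegative, and those with $n>N$ sum to at most $N^{-1/2}$. The first $N$ terms converge to $2\sqrt N-\sum_{n\le N}n^{-1/2}$, which tends to $-\zeta(1/2)$. ∎

## B The switching model

### B.1 One leg

Put $y=(c_+-v)/(c_++c_-)$, so that $v=0$ corresponds to $y=\theta$. The generator annihilates $e^{\kappa(x+v)}G_s(y)$ exactly when
$$yG_+'=-PG_++a_+G_-,\qquad(1-y)G_-'=QG_--a_-G_+ .\tag{8}$$
For $\operatorname{Re}\kappa\le0$, comparing coefficients gives the solution
$$G_-=G,\qquad G_+(y)=\sum_{n\ge0}\frac{a_+g_n}{n+P}\,y^n\qquad(|y|<1).$$

Fix $y\in(0,\theta]$ and start at the corresponding velocity in state $+$. Let $A_y>0$ be the distance traveled until the velocity returns to its initial value, which happens in state $-$. The position increases during this time, so the stopped martingale is bounded. Optional stopping gives
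$$G_+(y)=\mathbb E[e^{\kappa A_y}]\,G_-(y).$$
If $G_-(y)$ vanished, so would $G_+(y)$. Uniqueness for (8) would then contradict $G_-(0)=1$. We may therefore divide the second equation of (8) by $G_-$ and integrate:
$$F_+(\kappa):=(1-\theta)^QG(\theta)=\exp\Big(-a_-\int_0^\theta\frac{\mathbb Ee^{\kappa A_y}}{1-y}\,dy\Big).\tag{9}$$
Thus $\log F_+$ is bounded on the left half-plane and tends to zero as $\kappa\to-\infty$. The displacement over an upward leg has transform $\phi_+=G_+(\theta)/G_-(\theta)$.

Exchange $(P,a_+,y)$ with $(Q,a_-,1-y)$. For $\operatorname{Re}\kappa\ge0$ this gives a solution $\tilde G_\pm$ of (8) that is analytic at $y=1$, with $\tilde G_+(1)=1$. The displacement over a downward leg has transform $\phi_-=\tilde G_-(\theta)/\tilde G_+(\theta)$. The function $F_-=\theta^P\tilde G_+(\theta)$ has a bounded logarithm on the right half-plane.

### B.2 Proof of Theorem 1

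Let $\kappa$ be imaginary. By (8), the quantity
$$\mathcal W=y^P(1-y)^Q\big(G_-\tilde G_+-G_+\tilde G_-\big)$$
does not depend on $y$. At $y=\theta$ it equals $F_+F_-(1-\phi_+\phi_-)$.

To evaluate it as $y\uparrow1$, let $e_n=Q(Q+1)\cdots(Q+n-1)/n!$ be the coefficients of $(1-y)^{-Q}$. Then
$$\frac{g_n}{e_n}\longrightarrow\Pi:=\prod_{i\ge0}\Big(1-\frac{a_+a_-}{(i+P)(i+Q)}\Big).$$
Since $\operatorname{Re}Q=a_->0$, we have $|e_n|\le C(n+1)^{a_--1}$. A power series with coefficients $o(e_n)$ is therefore $o((1-y)^{-a_-})$. It follows that $(1-y)^QG_-\to\Pi$ and $(1-y)^QG_+\to0$. Hence $\mathcal W=\Pi$, and the step $Y$ of the peak walk satisfies
$$1-\mathbb Ee^{\kappa Y}=1-\phi_+\phi_-=\frac{\Pi}{F_+F_-}.$$

Let $-\kappa_n'\le0$ be the smaller root of the quadratic defining $\kappa_n$, and put $b_n'=(n+a_-)/c_-$. The last display equals $\Psi_+\Psi_-$, with
$$\Psi_+=\frac1{F_+}\prod_{n\ge0}\frac{\kappa_n-\kappa}{b_n-\kappa},\qquad\Psi_-=\frac1{F_-}\prod_{n\ge0}\frac{\kappa_n'+\kappa}{b_n'+\kappa}.$$
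The root equation gives $0<b_n-\kappa_n=O(1/n)$. For $n\ge1$ and $\operatorname{Re}\kappa\le0$,
$$\Big|\log\frac{\kappa_n-\kappa}{b_n-\kappa}\Big|=\Big|\int_{\kappa_n}^{b_n}\frac{dt}{t-\kappa}\Big|\le\log\frac{b_n}{\kappa_n},\tag{10}$$
which is summable. The factor with $n=0$ has bounded argument. Together with (9), this verifies the hypotheses of Lemma 5 for $\Psi_+$. The argument for $\Psi_-$ is symmetric, and (2) follows. ∎

### B.3 Proof of Corollary 2

(a) By scaling, take $c=1$. Then $\kappa_n=\sqrt{n(n+2a)}$ and $b_n=n+a$. Every $g_n$ with $n\ge1$ contains the factor $PQ-a^2=-\kappa^2$, so $G(1/2)=1+O(\kappa^2)$. Thus (2) is analytic at $0$, and
$$\frac{\Phi_+(\kappa)}{-\kappa}=\frac{2^{a+\kappa}\,(1+O(\kappa^2))}{a-\kappa}\prod_{n\ge1}\frac{\kappa_n-\kappa}{b_n-\kappa}.$$
Its logarithmic derivative at $0$ is $\log2+1/a-\sum_{n\ge1}(1/\kappa_n-1/b_n)$. Lemma 6 gives (3).

(b) The right side of (2) is meromorphic for $\operatorname{Re}\kappa<b_0$ and has no zero in $[0,\kappa_0)$. At both $\kappa=0$ and $\kappa=\kappa_0$ we have $PQ=a_+a_-$, so $G\equiv1$.

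Suppose the transform of $Z$ had abscissa $\kappa^*\le\kappa_0$. By (F4), $\kappa^*$ would be a pole, and $\Phi_+$ would fall from $\Phi_+(0)>0$ to $-\infty$ on $[0,\kappa^*)$. This would create a zero before $\kappa_0$. Hence (2) holds beyond $\kappa_0$. The supremum of $x$ is the maximum of the peak walk, and substituting (2) into (F2) gives the claim. ∎

For the limit of (4), apply Lemma 7 to
$$f_\nu(t)=\sqrt\nu\,\Big(\frac1{\sqrt{t(t+\nu)}}-\frac1{t+\nu/2}\Big).$$
Its integral is $\sqrt\nu\log2$, so $\Lambda(\nu)\to|\zeta(1/2)|$.

## C The Laplace model

### C.1 A recursion in the discount

Fix $\operatorname{Re}\kappa\le0$ and $|z|\le1$. For an upward leg with $T\ge1$ updates and height $A$, put $\phi_z=\mathbb E[z^Te^{\kappa A}]$. Then $|\phi_z|\le|z|$. Let $f_z(u)$ be the same transform for the remaining updates of a leg whose current velocity is $u\ge0$. Conditioning on one update gives
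$$f_z(u)=\tfrac12e^{-\beta u}+z\,\mathcal Kf_z(u),\qquad\mathcal Kf(u)=\int_0^\infty\tfrac12e^{-|t-\beta u|}e^{\kappa\delta t}f(t)\,dt.\tag{11}$$
In particular, $f_z$ has a bounded continuous derivative, and
$$f_z(0)=\tfrac12(1+\phi_z),\qquad f_z'(0)=\tfrac\beta2(\phi_z-1).$$

Integration by parts gives $(\mathcal Kf)'=\beta\mathcal K(f'+\kappa\delta f)+\frac\beta2e^{-\beta u}f(0)$. Consequently $\tilde f=f_z'-\beta\kappa f_z$ satisfies
$$\tilde f=\beta\big(zf_z(0)-1-\kappa\big)\tfrac12e^{-\beta u}+\beta z\,\mathcal K\tilde f .$$
The operator $\beta z\mathcal K$ is a strict contraction in the supremum norm. Comparison with (11) therefore gives $\tilde f=\beta(zf_z(0)-1-\kappa)f_{\beta z}$. At $u=0$ this reads
$$(1-\kappa)\phi_z+(1+\kappa)\phi_{\beta z}=\tfrac z2(1+\phi_z)(1+\phi_{\beta z}).$$
Equivalently,
$$\phi_z=\frac{\psi_z-\gamma\phi_{\beta z}}{1-\psi_z},\qquad\psi_z=\frac{z(1+\phi_{\beta z})}{2(1-\kappa)},\qquad|\psi_z|\le\frac{1+\beta}2|z| .\tag{12}$$

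### C.2 Factorization

For imaginary $\kappa$ we have $|\gamma|=1$ and
$$2\operatorname{Re}\big[\psi_z(1-\overline{\gamma\phi_{\beta z}})\big]=\frac{z}{1-\kappa^2}\big(1-|\phi_{\beta z}|^2\big)\qquad(0\le z\le1).$$
Hence (12) implies
$$|1-\psi_z|^2\big(1-|\phi_z|^2\big)=\Big(1-\frac z{1-\kappa^2}\Big)\big(1-|\phi_{\beta z}|^2\big).$$
Put $F(\kappa,z)=\prod_{n\ge0}(1-\psi_{\beta^nz})$ and iterate from $z=1$:
$$1-\mathbb Ee^{\kappa Y}=1-|\phi_1|^2=\frac1{F(\kappa,1)F(-\kappa,1)}\prod_{n\ge0}\frac{1-\beta^n-\kappa^2}{1-\kappa^2}.$$
By (12), $\log F(\kappa,1)$ is bounded on the left half-plane and vanishes at $-\infty$. Estimate (10) applies with $\kappa_n=\sqrt{1-\beta^n}$ and $b_n=1$. Lemma 5 gives
$$\Phi_+(\kappa)=\frac1{F(\kappa,1)}\prod_{n\ge0}\frac{\sqrt{1-\beta^n}-\kappa}{1-\kappa}.$$

### C.3 Proof of Theorem 3

Suppress $\kappa$ and put $E(z)=(1+\phi_z)F(z)$. Recursion (12) becomes linear:
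$$F(z)=F(\beta z)-\frac{zE(\beta z)}{2(1-\kappa)},\qquad E(z)=(1+\gamma)F(\beta z)-\gamma E(\beta z).$$
Compare coefficients of $z^j$, using $F(0)=1$ and $1+\gamma=2/(1-\kappa)$. This gives
$$F(\kappa,z)=\sum_{j\ge0}\frac{\beta^{j(j-1)}}{(\beta;\beta)_j(-\gamma;\beta)_j}\Big(\frac{-z}{(1-\kappa)^2}\Big)^j,$$
which proves (5).

The series is jointly analytic near $(\kappa,z)=(0,1)$. Cauchy's identity (Andrews, 1976, Corollary 2.6), continued analytically in $t$, states that
$$\sum_{j\ge0}\frac{\beta^{j(j-1)}t^j}{(\beta;\beta)_j(t;\beta)_j}=\frac1{(t;\beta)_\infty}.$$
It applies at $z=1-\kappa^2$, with $t=-\gamma$. Therefore $F(\kappa,1)=1/(-\gamma;\beta)_\infty+O(\kappa^2)$. Since $\gamma'(0)=2$, Lemma 6 gives
$$\rho=\sum_{n\ge0}\frac{2\beta^n}{1+\beta^n}+1+\sum_{n\ge1}\Big(1-\frac1{\sqrt{1-\beta^n}}\Big),$$
and $\ell_\beta=\rho-1$ is (6).

Finally, put $\mu=-\log\beta$, $w_1(t)=2/(e^t+1)$ and $w_2(t)=(1-e^{-t})^{-1/2}-1$. Both functions decrease and have integral $2\log2$, and $w_2(t)\le t^{-1/2}$. Since $w_1$ is bounded,
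$$\ell_\beta=\int_0^\infty w_2(\mu t)\,dt-\sum_{n\ge1}w_2(\mu n)+O(1).$$
Lemma 7, applied to $\sqrt\mu\,w_2(\mu t)$, gives the stated limit. ∎

## D Proof of the finite-pool expansion

Constants $C$ and $c$ below may change from line to line. They do not depend on the position along the parameter sequence, or on the level $K$ used later. By elliptic regularity, we may extend $U$ to a function in $C_c^\infty(\mathbb R^d)$. Write $\langle\chi\rangle=\sqrt{1+|\chi|^2}$.

### D.1 Corrected coordinates

Add a uniform batch $B_0$ before the first update, and let $\mathbb E_n$ condition on $B_0,\dots,B_n$. Put
$$\xi_n=-g_{B_n}(0),\qquad J_n=\nabla g_{B_n}(0)-\bar H,\qquad j=\sqrt{\frac{2\delta}{p(2-p)}} .$$
Then $j\to\nu^{-1/2}$, $\delta/p\le j^2\le2\delta/p$, $r\le\varepsilon j$ and $\eta=\varepsilon^2\delta$. Define
$$X_n=\frac{x_n}r,\qquad V_n=\frac{hu_n}{r\varepsilon\delta},\qquad\chi_n=\beta V_n+jq\xi_n,\qquad M_n=X_n+\varepsilon\chi_n,$$
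and $\Delta_{n+1}=j(\xi_{n+1}-q\xi_n)$. For $n<\tau$, the vector
$$w_{n+1}=\frac{g_{B_{n+1}}(0)-g_{B_{n+1}}(rX_n)}{r}=-(\bar H+J_{n+1})X_n+O(r)$$
is bounded. Substitution in the heavy-ball recursion gives
$$\begin{aligned}
X_{n+1}&=X_n+\varepsilon\delta V_{n+1},\\
V_{n+1}&=\beta V_n+jp\,\xi_{n+1}+\varepsilon\delta w_{n+1},\\
M_{n+1}&=M_n+\varepsilon\Delta_{n+1}+\eta w_{n+1},\\
\chi_{n+1}&=\beta\chi_n+\beta\Delta_{n+1}+\delta(jq\,\xi_{n+1}+\beta\varepsilon w_{n+1}).
\end{aligned}\tag{13}$$
The increments satisfy $\mathbb E_n\Delta_{n+1}=0$, $|\Delta_{n+1}|\le Cj$, and $\mathbb E_n|\Delta_{n+1}|^i\le Cpj^i$ for $1\le i\le4$. Their conditional covariance is
$$\mathbb E_n\Delta_{n+1}\Delta_{n+1}^\top=2\delta\Big[\Sigma+\frac q{1+q}(\xi_n\xi_n^\top-\Sigma)\Big]\succeq\delta\Sigma.\tag{14}$$

### D.2 The interior error

**Lemma 8.** *Eventually $\eta\mathbb E\tau\le C$, and $k\eta\mathbb E\tau+\mathbb EU(M_\tau)=U(y_0)+o(\varepsilon)$.*

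*Proof.* Let $\tau'=\tau\wedge N$ and $\Theta=1+\eta\mathbb E\tau'$. All sums run over $n<\tau'$, and all estimates are uniform in $N$.

By (13), $\mathbb E_n|\chi_{n+1}|^2\le\beta|\chi_n|^2+C\delta$. Summing gives
$$\varepsilon^2\mathbb E|\chi_{\tau'}|^2+\eta\,\mathbb E\sum|\chi_n|^2\le C\Theta.\tag{15}$$

*Averaging the sampler.* Let $\omega_n$ be a fixed centered function of $B_n$. Let $\varphi_n=\varphi(X_n,M_n)$, where $\varphi$ is bounded with two bounded derivatives. We have $\mathbb E_n\omega_{n+1}=q\omega_n$ and
$$\varphi_{n+1}-\varphi_n=O\big(\varepsilon|\Delta_{n+1}|+\varepsilon\delta\langle\chi_n\rangle\big).$$
Therefore
$$\mathbb E_n[\varphi_{n+1}\omega_{n+1}]-\varphi_n\omega_n=-p\,\varphi_n\omega_n+O\big(\varepsilon pj+\varepsilon\delta\langle\chi_n\rangle\big).$$
Multiply by $\eta/p$, sum, and use (15). This gives
$$\Big|\eta\,\mathbb E\sum\varphi_n\omega_n\Big|\le C\varepsilon j\,\Theta.\tag{16}$$

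*Averaging the velocity.* For a vector field $\varphi_n=\varphi(X_n)$ with the same bounds, (13) gives
$$\mathbb E_n[\varphi_{n+1}\cdot\chi_{n+1}]-\varphi_n\cdot\chi_n=-\delta\,\varphi_n\cdot\chi_n+\delta jq^2\varphi_n\cdot\xi_n+O\big(\varepsilon\delta\langle\chi_n\rangle^2\big).$$
Multiply by $\varepsilon^2$ and sum. By (15) and (16),
$$\Big|\eta\,\mathbb E\sum\varphi(X_n)\cdot\chi_n\Big|\le C\varepsilon\,\Theta.\tag{17}$$

*Taylor expansion.* Let $\varphi(y)$ be the gradient in $m$, at $m=y$, of $\operatorname{tr}(\Sigma\nabla^2U(m))-\bar Hy\cdot\nabla U(m)$. Expand $U(M_{n+1})$ to third order, using (14), $\mathcal GU(X_n)=-k$ and $pj\to0$:
$$\frac{\mathbb E_nU(M_{n+1})-U(M_n)}\eta=-k+\varepsilon\varphi(X_n)\cdot\chi_n+O(\varepsilon^2|\chi_n|^2)+\mathcal R_n+o(\varepsilon).$$
The last remainder is uniform, and
$$\begin{aligned}\mathcal R_n={}&-q\,\nabla U(M_n)\cdot J_nX_n+\frac q{1+q}\operatorname{tr}\big[(\xi_n\xi_n^\top-\Sigma)\nabla^2U(M_n)\big]\\&+O(r)+\frac{\varepsilon}{6\delta}\nabla^3U(M_n)\big[\mathbb E_n\Delta_{n+1}^{\otimes3}\big].\end{aligned}$$
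Apply $\eta\,\mathbb E\sum$. By (15) and (17), the two terms containing $\chi_n$ contribute $O(\varepsilon^2\Theta)$. For $\mathcal R_n$ there are two cases.

- If $\nu=\infty$, the first two terms contribute $O(\varepsilon j\Theta)$ by (16), after cutting off the factor $X_n$ outside $\mathcal D$. The last two terms are $O(\varepsilon j)$ pointwise. Here $j\to0$.
- If $\nu<\infty$, the first three terms vanish for the assumed pool. By symmetry, $\mathbb E_n\Delta_{n+1}^3$ is a deterministic $O(\delta)$ multiple of $\xi_n$. By (16), the last term contributes $O(\varepsilon^2\Theta)$.

Also $\mathbb EU(M_0)=U(y_0)+O(\varepsilon^2)$, because $\chi_0$ is bounded and centered. Thus
$$k\eta\mathbb E\tau'+\mathbb EU(M_{\tau'})=U(y_0)+o(\varepsilon)\Theta .$$
The case $k=1$ bounds $\Theta$. Letting $N\to\infty$ completes the proof. ∎

### D.3 The velocity at the boundary

Let $\mathsf d$ be a smooth function with bounded derivatives that is positive exactly on $\mathcal D$. Choose it to equal the signed distance to $\partial\mathcal D$ on the collar $\{|\mathsf d|<c_0\}$. For $K\ge0$, put
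$$\sigma_K=\inf\{n:\mathsf d(X_n)\le K\varepsilon\},$$
so that $\sigma_0=\tau$.

**Lemma 9.** *For every fixed $K\ge0$, $\limsup\mathbb E\exp|\chi_{\sigma_K}|\le C$, with $C$ independent of $K$.*

*Proof.* Put $\rho_n=\mathsf d(M_n)/\varepsilon-K$, and let $I_n$ indicate that $M_n$ lies in the collar. Before $\sigma_K$,
$$\rho_{n+1}-\rho_n=\nabla\mathsf d(M_n)\cdot\Delta_{n+1}+O(\varepsilon|\Delta_{n+1}|^2+\varepsilon\delta).$$
This increment is bounded, with conditional mean $O(\varepsilon\delta)$ and conditional second moment $O(\delta)$. By (14), that second moment is at least $c\delta I_n$. Hence
$$\mathbb E_ne^{-\rho_{n+1}}\ge e^{-\rho_n}(1-C\varepsilon\delta+c_1\delta I_n).$$

There is a constant $L$ such that $\rho_n\ge-L\langle\chi_n\rangle$ for $n\le\sigma_K$, and $\rho_n\le L\langle\chi_n\rangle$ at $n=\sigma_K$. Put $L'=L+1$.

By convexity, $\langle\beta\chi_n\rangle\le\beta\langle\chi_n\rangle+\delta$. By (13), the difference $\langle\chi_{n+1}\rangle-\langle\beta\chi_n\rangle$ is bounded, with conditional mean and second moment $O(\delta)$. Therefore
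$$\mathbb E_ne^{-\rho_{n+1}+L'\langle\chi_{n+1}\rangle}\le e^{-\rho_n+\beta L'\langle\chi_n\rangle+C\delta}\le e^{-\rho_n}\big(\beta e^{L'\langle\chi_n\rangle}+C_1\delta\big).$$

Set $N=(C_1+1)/c_1$ and $\Xi_n=e^{-\rho_n}(e^{L'\langle\chi_n\rangle}-N)$. For small $\varepsilon$, the two estimates give
$$\mathbb E_n\Xi_{n+1}-\Xi_n\le\delta e^{-\rho_n}\Big[(C_1+1)(1-I_n)-e^{L'\langle\chi_n\rangle}\Big].$$
The right side is negative in the collar. It is also negative when $\mathsf d(M_n)\le-c_0$, because then $|\chi_n|\ge c/\varepsilon$. When $\mathsf d(M_n)\ge c_0$, it is at most $C\delta e^{K-c_0/\varepsilon}$.

By Lemma 8, the total expected increase is at most $C\varepsilon^{-2}e^{K-c_0/\varepsilon}\to0$. Also $\Xi_0\to0$, and $\Xi_n\ge-N^2$ up to time $\sigma_K$. Fatou's lemma gives $\limsup\mathbb E\Xi_{\sigma_K}\le0$. The claim follows from $\Xi_{\sigma_K}\ge\frac12e^{\langle\chi_{\sigma_K}\rangle}-C$. ∎

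The point $X_\tau$ is within $C\varepsilon\delta\langle\chi_\tau\rangle$ of $\partial\mathcal D$, where $U=f$. Lemmas 8 and 9 therefore give
$$\mathbb E[k\eta\tau+f(X_\tau)]=U(y_0)-\varepsilon\,\mathbb E[\nabla U(X_\tau)\cdot\chi_\tau]+o(\varepsilon).\tag{18}$$
With $k=0$, this shows that $X_\tau$ converges in law to the exit distribution $\pi$ of the diffusion started at $y_0$.

### D.4 The flat problem for fast switching

Let $dv=-v\,dt+\sqrt2\,dW$ and $x_t=\int_0^tv$, and put $\ell(K,v_0)=\mathbb E_{v_0}v_{\tau_K}$ for $K>0$.

**Lemma 10.** *We have $0\le\ell(K,v_0)\le C(1+|v_0|)$. As $K\to\infty$, $\ell(K,v_0)$ converges to a constant $\Lambda_*$, locally uniformly in $v_0$. Almost surely, $x$ exceeds $K$ at times arbitrarily soon after $\tau_K$.*

*Proof.* Since $x+v=v_0+\sqrt2W$ and $v_t=O(\sqrt{\log t})$, the time $\tau_K$ is finite. Clearly $v_{\tau_K}\ge0$. By Itô's formula, $e^{x+v-K}(v-2)$ is a local martingale, and it is bounded below up to $\tau_K$. Since $e^v\le e^v(v-2)+e^2$,
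$$\mathbb E_{v_0}e^{v_{\tau_K}}\le e^2+e^{2|v_0|}.\tag{19}$$
Jensen's inequality gives the first claim.

The pair $(x_t+v_t,v_t)$ is Gaussian with mean $(v_0,v_0e^{-t})$. Its variances are $2t$ and $1-e^{-2t}$, and its covariance is at most $2$. Its laws for initial velocities $v_0$ and $0$ therefore merge in total variation as $t\to\infty$. For fixed $t$, $\mathbb P(\tau_K\le t)\to0$ as $K\to\infty$. Both limits are locally uniform in $v_0$. With (19), this gives $\ell(K,v_0)-\ell(K,0)\to0$ locally uniformly.

The strong Markov property gives $\ell(K+K',0)=\mathbb E_0\,\ell(K,v_{\tau_{K'}})$. By (19) and the linear bound, $\sup_{K'}|\ell(K+K',0)-\ell(K,0)|\to0$. Hence the limit exists.

For the last claim, fix $t$ and condition on the Brownian bridge of $W$ on $[0,t]$. Each $x_s$ with $0<s\le t$ is then strictly increasing in $W_t$. Thus $\max_{s\le t}x_s$ has no atom at $K>0$. Apply this to all rational $t$. ∎

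### D.5 Matching the boundary layer

Fix a large $K$. By Lemma 9, every subsequence has a further subsequence along which $(X,V,\xi)_{\sigma_K}$ converges in law to some $(y,v_0,\xi_0)$. Here $y\in\partial\mathcal D$ and $\mathbb Ee^{|v_0|}\le C$.

Observe the chain at times $\sigma_K+\lfloor t/\delta\rfloor$, setting $w=0$ after exit. By (13), the pair $((X-X_{\sigma_K})/\varepsilon,\chi)$ converges on bounded time intervals to $(x_t,\chi_t)$, with $x_t=\int_0^tv$. The limit is as follows.

- If $\nu<\infty$, then $\xi_t=\pm\sqrt\Sigma$ flips at rate $\nu/2$, and
$$\dot v=-v+\sqrt\nu\,\xi_t,\qquad \chi=v+\xi/\sqrt\nu .$$
This is the symmetric switching model with speed $\sqrt{\nu\Sigma}$ and $a=\nu/2$, and $\chi=m-x$. By (13), $|v_0|\le\sqrt{\nu\Sigma}$.
- If $\nu=\infty$, then $dv=-v\,dt+\sqrt{2\Sigma}\,dW$ and $\chi=v$. Indeed, the increments $\Delta_n$ are uniformly $O(j)\to0$. By (14), their predictable covariance up to time $t$ converges to $2t\Sigma$, since its fluctuation has second moment $O(\delta/p)$. The martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) gives the Brownian driver.

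In either case, $\mathsf d(X)/\varepsilon$ converges to $K-\mathbf n\cdot x_t$, where $\mathbf n=\mathbf n(y)$. Let $\tau_K$ be the first zero of this limit. The limit becomes negative arbitrarily soon afterwards, by Lemma 10 or by the absence of atoms in Appendix A.2. Almost surely $\chi$ is continuous at $\tau_K$. Therefore $(X_\tau,\chi_\tau)$ converges in law to $(y,\chi_{\tau_K})$, and in particular $y\sim\pi$. Lemma 9 with $K=0$ gives uniform integrability, so
$$\mathbb E[\nabla U(X_\tau)\cdot\chi_\tau]\longrightarrow\mathbb E[\nabla U(y)\cdot\chi_{\tau_K}].$$

Put $\Sigma_{\mathbf n}=\mathbf n^\top\Sigma\mathbf n$. Condition on the initial state of the limit and let $K\to\infty$. The mean of $\mathbf n\cdot\chi_{\tau_K}$ tends to $\Lambda\sqrt{\Sigma_{\mathbf n}}$. Here $\Lambda=\Lambda(\nu)$ if $\nu<\infty$, by Corollary 2, and $\Lambda=\Lambda_*$ otherwise, by Lemma 10.

When $\nu=\infty$, the remaining component $v^\perp=v-\Sigma\mathbf n\,(\mathbf n\cdot v)/\Sigma_{\mathbf n}$ is driven by noise independent of that of $\mathbf n\cdot v$. Its mean at $\tau_K$ is $v_0^\perp\,\mathbb Ee^{-\tau_K}$, which tends to zero.

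These limits are locally uniform in $v_0$, and the conditional means are bounded by $C(1+|v_0|)$. Since $\mathbb Ee^{|v_0|}\le C$, the resulting error tends to zero as $K\to\infty$, uniformly over subsequential limits. Hence
$$\mathbb E[\nabla U(X_\tau)\cdot\chi_\tau]\longrightarrow\Lambda\int\frac{\mathbf n^\top\Sigma\nabla U}{\sqrt{\Sigma_{\mathbf n}}}\,d\pi=-\Lambda\,U_1(y_0).$$
With (18), this proves (7), with $\Lambda_*$ in place of $\Lambda(\infty)$.

It remains to identify $\Lambda_*$. Take $g_\pm=\mp1$, $\mathcal D=(-1,1)$, $y_0=0$, $k=1$ and $f=0$. Then $U(0)=1/2$ and $U_1(0)=1$. For each integer $i\ge1$, the case $\nu=i$ provides parameters with $\delta,\varepsilon\le1/i$ and $p/\delta\ge i-1$ such that
$$\Big|\frac{\eta\mathbb E\tau-1/2}{\varepsilon}-\Lambda(i)\Big|\le\frac1i .$$
This sequence of parameters belongs to the case $\nu=\infty$. Therefore $\Lambda_*=\lim_i\Lambda(i)=|\zeta(1/2)|$, which completes the proof of Theorem 4. ∎
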